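\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
{\Large\textbf{Run Lengths and an Arcsine Law for the Backward Interpretation of Feynman-Kac Formulae}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Under mixing or drift conditions, the backward sequential Monte Carlo (SMC) estimate of a smoothed additive functional has an asymptotic variance that grows at most linearly in the time horizon $n$. We ask what happens for a Gaussian random walk with binary, binomial or quantised observations, whose likelihood does not confine the signal. We give an answer for every data sequence, in terms of the lengths $L_j$ of its runs. For summands of size $(1+|x|)^a$ the variance remains linear if $a<-2$, and its largest order is $\sum_jL_j^{3+a}$ if $a>-2$. For the EM statistic of the signal variance, the leading term is $(3/\pi)\sum_j L_j\log L_j$, summed over completed runs. When the data come from the model, this last variance divided by $n\log n$ converges in law to $3/\pi$ times an arcsine variable.
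\end{abstract}

\section{Introduction}

An initial law $\mu$, a Markov kernel $M$ and potentials $G_0,\dots,G_{n-1}$ define the Feynman-Kac path measures
$$
\Gamma_n(F):=\int F(x_0,\dots,x_n)\Big[\prod_{p=0}^{n-1}G_p(x_p)\Big]\mu(dx_0)\prod_{p=1}^nM(x_{p-1},dx_p),\qquad \QQ_n(F):=\frac{\Gamma_n(F)}{\Gamma_n(1)}.
$$
In a hidden Markov model, $G_p$ is the likelihood of the observation at time $p$ and $\QQ_n$ is the smoothing distribution. Its last marginal $\eta_n$ is the predictor. The score and the EM algorithm both require $\QQ_n(F_n)$ for additive functionals, such as $F_n=\sum_{p=0}^nf_p(x_p)$.

The backward interpretation of \cite{dds} gives an $N$-particle estimate $\QQ_n^N$ for which
$$
\sqrt N[\QQ_n^N-\QQ_n](F_n)\Rightarrow\mathcal N(0,\sigma_n^2(F_n)).
$$
Its main attraction is the bound $\sigma_n^2(F_n)\le C(n+1)$, as the variance of the genealogical estimate grows quadratically \cite{poya}. Stability of backward smoothers under strong mixing is established in \cite{dau,dds,douc,dubarry,paris}. On non-compact spaces, \cite{dmo,whiteley} control the asymptotic variance of the filter, and Jasra \cite{jasra} obtains the linear bound for $\QQ_n^N$ under a multiplicative drift condition. Time-uniform bounds at finite $N$ under Lyapunov conditions have recently appeared in \cite{dgj}. All of these results rely on exponential forgetting. Polynomial growth of SMC variances is known for static parameters \cite{chopin}.

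Section 5 of \cite{jasra} proposes, as an application, the model
\begin{equation}\label{eq:model}
X_{p+1}\,|\,X_p\sim\mathcal N(X_p,1),\qquad \PP(Y_p=1\,|\,X_p)=1-\PP(Y_p=0\,|\,X_p)=\frac1{1+e^{-X_p}}.
\end{equation}
This is a basic model for binary time series; see e.g.~\cite{kitagawa}. The drift condition does not in fact hold for it (Remark \ref{rem:drift}), because during a run of ones nothing holds the signal back from above. This raises a question that we have not found in the literature: \emph{how does $\sigma_n^2$ really grow in such a model, and which feature of the data decides this?}

Let $L_1,\dots,L_m$ be the lengths of the successive runs in the data, and set $\Lambda_n=\sum_{j<m}L_j\log L_j$. For a class of models containing \eqref{eq:model} we prove the following.
\begin{enumerate}
\item For every data sequence, the largest value of $\sigma_n^2(F_n)$ over $|f_p(x)|\le(1+|x|)^a$ is of order $\sum_jL_j^{3+a}$ if $a>-2$, of order $n+\Lambda_n$ if $a=-2$, and at most of order $n$ if $a<-2$ (Theorem \ref{thm:main}). So the linear bound holds uniformly over this class and over the data exactly when $a<-2$. For $f_p(x)=x$ the order is $\sum_jL_j^4$.
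\item For the EM statistic $S_n=\sum_{p=1}^n(x_p-x_{p-1})^2$, the leading term of $\sigma_n^2(S_n)$ is $3\Lambda_n/\pi$ (Theorem \ref{thm:em}).
\item If the data are generated by the model, then
$$
\frac{\sigma_n^2(S_n)}{n\log n}\Rightarrow\frac3\pi\,\mathsf A,
$$
where $\mathsf A$ has the arcsine law on $[0,1]$, and $\sigma_n^2(\sum_px_p)$ is of order $n^4$ (Theorem \ref{thm:arcsine}).
\end{enumerate}
As in \cite{jasra}, these are statements about the limit $N\to\infty$ at each $n$. We make no claim for $N$ fixed.

The mechanism is as follows. Each change of symbol pins the smoothed path near the origin, and over a run the path resembles a Brownian excursion. The predictor cannot anticipate the end of the run. At $u$ steps after its start and $s\ll u$ steps before its end, only a fraction of order $s/u$ of the particles lie where the smoother has its mass. Summing $u/s$ over the run gives $L\log L$.

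The proofs use several existing ideas. Our kernel estimates are versions, for soft killing, of results on walks conditioned to stay positive \cite{caravenna,dw}. Log-concavity was used to study forgetting in \cite{dmr}. The contraction step in Proposition \ref{prop:forget} is an $L^{9/5}$ form of the $L^2$ contraction known for the proximal sampler \cite{chen}.

Section \ref{sec:prelim} sets out the estimate and the assumptions. Section \ref{sec:clt} extends the central limit theorem (CLT) to the unbounded functionals that we need. The variance is analysed in Section \ref{sec:var}, and Section \ref{sec:ex} treats examples and random data. Appendix \ref{app:A} describes the smoothing marginals and Appendix \ref{app:B} proves the forgetting estimate.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

The state space is $\RR$, and measures are identified with their densities. We write $\jb x=1+|x|$, $x_\pm=\max(\pm x,0)$, $\varphi_t$ for the $\mathcal N(0,t)$ density and $\varphi=\varphi_1$. Constants $c,C\in(0,\infty)$ may change from line to line. They may depend on the model and on the exponent $a$, but \emph{never on $n$, on a time index or on the data}. The relation $A\asymp B$ means $cB\le A\le CB$.

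For a horizon $n\ge1$ we put $G_n=b_n\equiv1$ and $b_p=M(G_{p+1}b_{p+1})$ for $p<n$. The marginal of $\QQ_n$ at time $p$ is $\rho_p\propto\eta_pG_pb_p$, and $h_p:=\rho_p/\eta_p$. From now on, except in Section \ref{sec:ex}, $(X_0,\dots,X_n)$ has law $\QQ_n$. It is a Markov chain.

\subsection{Algorithm and Estimate}

Draw $N$ independent particles from $\mu$. Given the empirical measure $\eta_{p-1}^N$ at time $p-1$, draw $N$ independent particles from $\eta^N_{p-1}(G_{p-1}M)/\eta^N_{p-1}(G_{p-1})$. If $H$ is the density of $M$, the backward estimate is
$$
\QQ_n^N(dx_{0:n})=\eta_n^N(dx_n)\prod_{p=1}^n\frac{\eta_{p-1}^N(dx_{p-1})G_{p-1}(x_{p-1})H(x_{p-1},x_p)}{\eta_{p-1}^N(G_{p-1}H(\cdot,x_p))}.
$$
Set $\gamma_p^N(1)=\prod_{q<p}\eta_q^N(G_q)$ and $\Gamma_n^N=\gamma_n^N(1)\QQ_n^N$. The asymptotic variance of \cite{dds,douc,jasra} can be written as
\begin{equation}\label{eq:var}
\sigma_n^2(F)=\sum_{p=0}^n\rho_p(h_pg_p^2),\qquad g_p(x):=\QQ_n(F\,|\,X_p=x)-\QQ_n(F).
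\end{equation}
It is a non-negative quadratic form in $F$. The asymptotic variance of the normalised likelihood estimate $\gamma_n^N(1)/\Gamma_n(1)$ is $\varsigma_n^2=\sum_{p=0}^n\{\rho_p(h_p)-1\}$; see \cite[Chapter 9]{delmoral}.

\subsection{Assumptions}

\begin{itemize}
\item[(\textbf{A1})] $\mu$ is a non-degenerate Gaussian law and $H(x,y)=\varphi(y-x)$.
\item[(\textbf{A2})] $G_0,\dots,G_{n-1}$ belong to a fixed finite set $\mathcal G$ of log-concave $C^1$ functions $\RR\to(0,1]$. There are distinct $G^+,G^-\in\mathcal G$ such that $G^+/G$ and $G/G^-$ are non-decreasing for all $G\in\mathcal G$. Every $G\ne G^+$ vanishes at $+\infty$, and every $G\neq G^-$ vanishes at $-\infty$.
\item[(\textbf{A3})] $\int_0^\infty x^2\{2-G^+(x)-G^-(-x)\}\,dx<\infty$.
\item[(\textbf{A4})] $|G'|\le CG^{7/8}$ for all $G\in\mathcal G$.
\end{itemize}
Thus the observations form a monotone likelihood ratio family whose two extreme symbols saturate. By \emph{the data} we mean the sequence $(G_p)_{p<n}$, which is arbitrary. Another signal variance reduces to (A1) by scaling, and the assumptions are symmetric under $x\mapsto-x$.

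A log-concave function that vanishes at infinity does so at least exponentially fast. Hence $G^+$ is a distribution function with $G^+(x)\le Ce^{cx}$. By (A3), $1-G^+(x)\le C\jb x^{-3}$ for $x\ge0$.

\subsection{Runs}

Split $\{0,\dots,n\}$ into intervals, called runs, as follows. The times $p-1$ and $p$ are in the same run if and only if $G_{p-1}\in\{G^+,G^-\}$ and either $G_p=G_{p-1}$ or $p=n$. A run of $G^+$ is \emph{positive} and a run of $G^-$ is \emph{negative}. The remaining runs are \emph{neutral} and have length one. The lengths, in order, are $L_1,\dots,L_m$. We set $L_0=1$ and $\Lambda_n=\sum_{j<m}L_j\log L_j$.

For $p$ in the run $\{t_0,\dots,t_1\}$ let $u_p=p-t_0+1$ and $s_p=t_1-p+1$, with $u_{-1}=1$. Define
$$
\ell_p=\begin{cases}u_p&\text{in the last run},\\ u_p\wedge s_p&\text{otherwise},\end{cases}\qquad
\kappa_p=\frac{u_{p-1}}{\ell_p},\qquad \tau(p,q)=\sum_{i=p\wedge q}^{p\vee q}\frac1{\ell_i}.
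$$
We will see that $\var(X_p)\asymp\ell_p$, that $\rho_p(h_p)\asymp\kappa_p$, and that the smoother forgets exponentially fast in the clock $\tau$.

At the first time of run $j$ we have $\ell_p=1$ and $\kappa_p=L_{j-1}$. At its other times $\kappa_p\asymp1+u_p/s_p$ if $j<m$, and $\kappa_p\asymp1$ if $j=m$. Therefore, for fixed $\epsilon>0$,
\begin{equation}\label{eq:sums}
\sum_{p=0}^n\kappa_p\asymp n+\Lambda_n,\qquad
\sum_{p\in\text{run }j}\kappa_p\ell_p^{-\epsilon}\le C(L_{j-1}+L_j),\qquad
\sum_{p\in\text{run }j}\kappa_p\ell_p^{\epsilon}\le C(L_{j-1}+L_j^{1+\epsilon}).
\end{equation}
Also $|\ell_{i+1}-\ell_i|\le1$ for all $i$. So, for $p$ in run $j$ and $q$ in run $j'$,
\begin{equation}\label{eq:clock}
|\log(\ell_p/\ell_q)|\le2\tau(p,q),\qquad |j-j'|\le\tau(p,q).
\end{equation}

\section{Central Limit Theorem}\label{sec:clt}

\begin{theorem}\label{thm:clt}
Assume (A1-2). If $\QQ_n(F^2)<\infty$, then $\sqrt N[\QQ_n^N-\QQ_n](F)\Rightarrow\mathcal N(0,\sigma_n^2(F))$ as $N\to\infty$.
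\end{theorem}

\begin{proof}
For bounded $F$ this is \cite[Theorem 8]{douc}, which applies because the potentials are positive and bounded and the transition density is bounded.

By \cite[Section 5]{dds}, $\Gamma_n^N$ is unbiased for $\Gamma_n$, and the conditional expectation of $\Gamma_n^N(F)$ given the particles up to time $p$ is $\gamma_p^N(1)\eta_p^N(D_{p,n}^NF)$. The kernel $D^N_{p,n}$ integrates the past with the empirical backward kernels and the future with the kernels $G_qM$. It depends only on the particles before time $p$, and its mass is at most one. Thus $(D^N_{p,n}F)^2\le D^N_{p,n}(F^2)$. As $\gamma_p^N(1)\le1$, each martingale increment has variance at most $\Gamma_n(F^2)/N$, whence
$$
N\,\var(\Gamma_n^N(F))\le(n+1)\Gamma_n(F^2).
$$
Write $F=F'+F''$ with $F'$ bounded, $\QQ_n(F'')=0$ and $\QQ_n(F''^2)\le\epsilon$. Then $\sqrt N\Gamma_n^N(F'')$ has second moment at most $(n+1)\epsilon$, and $\gamma_n^N(1)\to\Gamma_n(1)>0$ in probability. For fixed $n$ each $h_p$ is bounded, so $\sigma_n$ is continuous on $L^2(\QQ_n)$. Let $N\to\infty$ and then $\epsilon\to0$.
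\end{proof}

\section{Growth of the Asymptotic Variance}\label{sec:var}

For $F_n=\sum_{p=0}^nf_p(x_p)$ and $a\in\RR$, set
$$
\|f\|_a=\max_{0\le p\le n}\sup_x\frac{|f_p(x)|\,G_p(x)^{1/4}}{\jb x^a},\qquad
\Theta_n(a)=\begin{cases}\sum_{j=1}^mL_j^{3+a},&a>-2,\\ n+\Lambda_n,&a=-2,\\ n,&a<-2.\end{cases}
$$
If $|f_p|\le\jb x^a$ for all $p$, then $\|f\|_a\le1$. The factor $G_p^{1/4}$ also lets $f_p$ grow where the observation is unlikely, as derivatives of the log-likelihood do.

\begin{theorem}\label{thm:main}
Assume (A1-3) and let $a\in\RR$. The following hold for every $n\ge1$ and all data.
\begin{enumerate}[(i)]
\item $\sigma_n^2(F_n)\le C\|f\|_a^2\,\Theta_n(a)$.
\item There are functions $|f_p|\le\jb x^a$, depending on the data, such that $\sigma_n^2(F_n)\ge c\,\Theta_n(a)$ if $a\ge-2$, and $\sigma_n^2(F_n)\ge c(n+1-L_m)$ if $a<-2$.
\item $\sigma_n^2\big(\sum_{p=0}^nx_p\big)\asymp\sum_{j=1}^mL_j^4$.
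\end{enumerate}
\end{theorem}

\begin{proof}
The labels (P1-5) refer to Proposition \ref{prop:shape}.

\textbf{Part (i).} As $\|f\|_a$ is non-increasing in $a$, we may suppose that $a\ge-21/10$ and $\|f\|_a\le1$. By (P2-3), $\|h_p\|_{L^9(\rho_p)}\le C\kappa_p$. H\"older's inequality and Proposition \ref{prop:g} give
\begin{equation}\label{eq:upper}
\sigma_n^2(F_n)\le C\sum_{p}\kappa_p\|g_p\|^2_{L^{9/4}(\rho_p)}\le C\sum_p\kappa_p\max_q\big\{e^{-c_1\tau(p,q)}\ell_q^{2+a}\big\}.
\end{equation}
If $a=-2$ the maximum is at most one, and \eqref{eq:sums} concludes.

Otherwise fix $0<\epsilon<\min(c_1/4,|2+a|)$. By \eqref{eq:clock}, $e^{-c_1\tau(p,q)/2}\le(\ell_p/\ell_q)^{\pm\epsilon}$ for both signs. If $a<-2$ the maximum is therefore at most $\ell_p^{-\epsilon}$, and \eqref{eq:sums} gives the bound $Cn$. If $a>-2$ and $p$ is in run $j$, the maximum is at most $\ell_p^\epsilon\sum_{j'}e^{-c_1|j-j'|/2}L_{j'}^{2+a-\epsilon}$. Hence
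$$
\sigma_n^2(F_n)\le C\sum_{j,j'}e^{-c_1|j-j'|/2}\big(L_{j-1}^{1+\epsilon}+L_j^{1+\epsilon}\big)L_{j'}^{2+a-\epsilon}\le C\sum_jL_j^{3+a},
$$
where we used $x^{1+\epsilon}y^{2+a-\epsilon}\le x^{3+a}+y^{3+a}$.

\textbf{Part (ii).} Cauchy-Schwarz under $\eta_q$, and fact (F1) of Appendix \ref{app:A}, give respectively
\begin{equation}\label{eq:lowtools}
\rho_q(h_qg_q^2)\ge\frac{\cov(F_n,\psi(X_q))^2}{\eta_q(\psi^2)},\qquad \var(X_q-X_{q'})\le|q-q'|.
\end{equation}
Fix $\delta\in(0,1/2]$. Starting from $0$, cut the time axis into consecutive blocks $B=\{p,\dots,p+\lfloor\delta\ell_p\rfloor\}$, and discard the final block if it passes $n$. Each retained block lies in one run, and the first time of each run is a block by itself. On $B$ we have $\ell_q\asymp\ell_p$ and $\kappa_q\asymp\kappa_p$, uniformly in $\delta$. Only times in the second half of the last run can be discarded.

Take a block $B$ and write $\ell=\ell_p$. By symmetry we may suppose that its run is not negative. By (P2) there is a constant $R$ such that $|\EE X_q|\le(R-1)\sqrt\ell$ on $B$. For $q\in B$ put
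$$
f_q(x)=\ell^{a/2}\chi\Big(\frac{x-\EE X_q}{\sqrt\ell}\Big),\qquad\chi(z)=(1-|z-R-1|)_+.
$$
This function is supported in $[\sqrt\ell,(2R+1)\sqrt\ell]$, where $\rho_q\asymp\ell^{-1/2}$ and $h_q\asymp\kappa_q$ by (P1). Thus
$$
|f_q|\le C\jb x^a,\qquad\var f_q(X_q)\ge c\ell^a,\qquad\eta_q(f_q^2)\le C\ell^a/\kappa_q,
$$
with constants free of $\delta$. Since $\chi$ is $1$-Lipschitz, \eqref{eq:lowtools} gives $\EE[f_q(X_q)-f_{q'}(X_{q'})]^2\le\delta\ell^a$ for $q,q'\in B$. Fix $\delta$ so small that $\cov(f_q(X_q),f_{q'}(X_{q'}))\ge c\ell^a$ for all such $q,q'$. Apply the first inequality of \eqref{eq:lowtools} to $F_B=\sum_{q\in B}f_q(x_q)$ with $\psi=f_q$. As $|B|\ge\delta\ell$, we obtain
$$
\sigma_n^2(F_B)\ge c\sum_{q\in B}\kappa_q\ell_q^{2+a}.
$$
The average of $\sigma_n^2(\sum_B\pm F_B)$ over all choices of signs is $\sum_B\sigma_n^2(F_B)$. So some choice has variance at least $c\sum_q\kappa_q\ell_q^{2+a}$, summed over the retained times. For $a\ge-2$ this is at least $c\,\Theta_n(a)$. For any $a$, the first times of the runs contribute at least $c\sum_{j<m}L_j$. Finally, divide the $f_q$ by a constant.

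\textbf{Part (iii).} The upper bound is (i) with $a=1$. By \eqref{eq:grad}, the forward and backward transitions of $\QQ_n$ preserve non-decreasing functions, so $\cov(X_p,X_q)\ge0$ for all $p,q$. By (P2), $\var(X_p)\ge c\ell_p$. By \eqref{eq:lowtools}, $\cov(X_p,X_q)\ge\var(X_p)/2$ whenever $|q-p|\le\var(X_p)/4$. Since $\ell_p\le p+1$, it follows that $\cov(\sum_qX_q,X_p)\ge c\ell_p^2$.

Now use \eqref{eq:lowtools} with $\psi(x)=x$, and $\eta_p(x^2)\le Cu_{p-1}$ from Proposition \ref{prop:shape}. The variance is then at least $c\sum_p\ell_p^4/u_{p-1}$. A run with $L_j\ge2$ contributes at least $cL_j^4$ to this sum. A run with $L_j=1$ contributes $1$ if $L_{j-1}=1$, and otherwise its term $L_j^4=1$ is absorbed by that of run $j-1$.
\end{proof}

We turn to $S_n=\sum_{p=1}^n(x_p-x_{p-1})^2$. The EM update of the signal variance is $\QQ_n(S_n)/n$. Here the leading constant can be computed, and it is the same for all observation models.

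\begin{theorem}\label{thm:em}
Assume (A1-4). For each $\epsilon>0$ there is a $C_\epsilon<\infty$ such that, for every $n\ge1$ and all data,
$$
\Big|\sigma_n^2(S_n)-\frac3\pi\Lambda_n\Big|+\Big|\varsigma_n^2-\frac1\pi\Lambda_n\Big|\le\epsilon\Lambda_n+C_\epsilon n.
$$
\end{theorem}

\begin{proof}
Let $\Pi$ be the density of $\QQ_n$ and $U_n=x_0(\log\mu)'(x_0)+\sum_{q<n}x_q(\log G_q)'(x_q)$. Then
$$
\sum_{q=0}^n\partial_q(x_q\Pi)=(n+1-S_n+U_n)\Pi.
$$
Both $\Pi$ and its gradient have Gaussian decay. Integrating over all coordinates gives $\QQ_n(S_n-U_n)=n+1$. Integrating over all but $x_p$ then shows that the function $g_p$ associated with $S_n-U_n$ is $-(x\rho_p)'/\rho_p$. Hence
\begin{equation}\label{eq:J}
\sigma_n^2(S_n-U_n)=\sum_{p=0}^nJ_p,\qquad J_p:=\int\rho_ph_p\{1+x(\log\rho_p)'\}^2dx.
\end{equation}

We first dispose of $U_n$. For $G\in\mathcal G$,
\begin{equation}\label{eq:score}
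|x(\log G)'(x)|\le C\jb x^{-3}G(x)^{-1/4}.
\end{equation}
On a half-line where $G$ decays, this follows from (A4). For $G^+$ on $x\ge0$, concavity gives $0\le x(\log G^+)'(x)\le2|\log G^+(x/2)|\le C\jb x^{-3}$, and $G^-$ is symmetric. Proposition \ref{prop:g} allows the extra quadratic term at time $0$. So \eqref{eq:upper} applies to $U_n$ with $a=-21/10$, and $\sigma_n^2(U_n)\le Cn$. Therefore
\begin{equation}\label{eq:semi}
\Big|\sigma_n(S_n)-\Big(\sum_pJ_p\Big)^{1/2}\Big|\le C\sqrt n.
\end{equation}

By (P2-4) and \eqref{eq:score}, $J_p\le C\kappa_p$ for every $p$. Now take any sequence of horizons, data and times $p$ outside the last run, along which $s=s_p\to\infty$ and $u_p/s\to\infty$. By symmetry suppose that the run is positive. Pointwise convergence of concave functions to a differentiable limit implies convergence of their derivatives. So (P5) gives $x(\log\rho_p)'(x)\to2-z^2$ at $x=z\sqrt s$, for each $z>0$.

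By (P2-4), the part of $sJ_p/u_p$ coming from $x<0$ is at most $C\rho_p(0)\to0$. In the variable $z>0$ the integrand is at most $C\jb z^5e^{-cz}$. Dominated convergence yields
$$
\frac{s_p}{u_p}J_p\to\frac2\pi\int_0^\infty z^3(3-z^2)^2e^{-z^2}dz=\frac3\pi,\qquad
\frac{s_p}{u_p}\rho_p(h_p)\to\frac2\pi\int_0^\infty z^3e^{-z^2}dz=\frac1\pi.
$$
Given $\epsilon$, there is thus an $A\ge2$ such that both quantities are within $\epsilon$ of their limits whenever $p$ is outside the last run, $s_p\ge A$ and $u_p\ge As_p$. The sum of $u_p/s_p$ over these times is $\Lambda_n+O_A(n)$. The sum of $\kappa_p$ over all other times is $O_A(n)$. This proves the claim for $\sum_pJ_p$ and, since $\rho_p(h_p)\le C\kappa_p$, for $\varsigma_n^2$. Finally use \eqref{eq:semi} and $2\sqrt{n\Lambda_n}\le\epsilon\Lambda_n+n/\epsilon$.
\end{proof}

\begin{rem}
The term $\Lambda_n$ comes from the algorithm. Under $\QQ_n$ the increments have a standard Gaussian density times a log-concave function. The Poincar\'e inequality of \cite[Theorem 4.1]{bl} then gives $\var(S_n)\le4\QQ_n(S_n)=4\{n+1+\QQ_n(U_n)\}\le Cn$. Independent samples from $\QQ_n$ would thus have linear variance for all data.
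\end{rem}

\section{Examples}\label{sec:ex}

Let $P$ be the logistic or the standard normal distribution function. The binomial likelihoods $\binom kyP^y(1-P)^{k-y}$, $0\le y\le k$, satisfy (A2-4), with $G^+=P^k$ and $G^-=(1-P)^k$. Indeed $P$ and $1-P$ are log-concave, $P/(1-P)$ increases, and $|(\log G)'|\le C\jb x$. Model \eqref{eq:model} is the logistic case with $k=1$.

A second example is a quantised sensor, which reports the cell of a finite partition of $\RR$ into at least two non-degenerate intervals that contains $X_p$ plus Gaussian noise. Log-concavity and the likelihood ratio order are preserved by Gaussian convolution, and (A4) follows from H\"older's inequality.

In these examples $\sum_{G\in\mathcal G}G\equiv1$. We say that the data are \emph{generated by the model} if $(X_p)$ is the random walk of (A1) and, given this walk, the $G_p$ are independent with $\PP(G_p=G\,|\,X)=G(X_p)$.

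\begin{theorem}\label{thm:arcsine}
Assume (A1-4), and let the data be generated by the model. Then, as $n\to\infty$,
$$
\frac1{n\log n}\big(\sigma_n^2(S_n),\,\varsigma_n^2\big)\Rightarrow\frac1\pi(3\mathsf A,\,\mathsf A),
$$
where $\mathsf A$ has density $1/(\pi\sqrt{t(1-t)})$ on $(0,1)$. Moreover $n^{-4}\sigma_n^2(\sum_px_p)$ is bounded above, and bounded away from zero in probability.
\end{theorem}

\begin{proof}
For each $n$, realise the walk as $X_p=X_0+\sqrt nW_{p/n}$, with one standard Brownian motion $W$. Let $\mathsf A$ be the last zero of $W$ in $[0,1]$, which has the arcsine law by L\'evy's theorem. Let $E_n$ be the event that, for all $p<n$ and both signs, $\pm X_p>n^{2/5}$ implies $G_p=G^\pm$. Then $\PP(E_n^c)\le Cn\cdot n^{-6/5}\to0$.

Fix a closed interval $I\subset[0,1]$ on which $W$ does not vanish. For $n$ large, on $E_n$, all integers in $nI$ belong to one run, which has the sign of $W$. Almost surely $W$ has no zero in $(\mathsf A,1]$ and takes both signs in every left neighbourhood of $\mathsf A$. Hence $L_m/n\to1-\mathsf A$ in probability. With Theorem \ref{thm:main}(iii), this proves the last assertion.

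We have $\Lambda_n\le(n+1-L_m)\log(n+1)$. Conversely, the zero set of $W$ is closed and Lebesgue-null. So finitely many disjoint intervals $I$ as above cover all of $[0,\mathsf A)$ but a set of arbitrarily small measure. For $n$ large, on $E_n$, the corresponding runs are not the last one and have $\log L_j=(1+o(1))\log n$. Thus $\Lambda_n/(n\log n)\to\mathsf A$ in probability, and Theorem \ref{thm:em} concludes.
\end{proof}

\begin{rem}\label{rem:drift}
Section 5 of \cite{jasra} asserts that \eqref{eq:model} satisfies $G\,M(e^V)\le e^{(1-\delta)V}$ outside a compact set, for a quadratic $V$. This fails, because $M(e^V)\ge e^V$ by convexity and $G^+(x)\to1$ as $x\to+\infty$. The function $f(x)=x$ lies in the class considered there, so by Theorem \ref{thm:main}(iii) the linear bound fails too. This concerns only the example, and not the general theorems of \cite{jasra}. In \cite[Section 3.1.1]{whiteley} the same observations are paired with an ergodic signal, and the drift condition then holds.
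\end{rem}

\begin{rem}
The example of \cite{jasra} has $d$ independent coordinates. Then $\rho_p$ and $h_p$ are products, and each coordinate has $\rho_p(h_p)\asymp\kappa_p$ by (P1-3). Let every coordinate show $n-1$ ones and then a zero, so that $\kappa_{n-1}=n-1$. Let $F$ be the indicator that the first coordinate of $x_{n-1}$ lies in $[-1,0]$. By (P1), the term $p=n-1$ of \eqref{eq:var} is at least $cn^d$. So for $d\ge2$ even compactly supported summands admit no linear bound that is uniform in the data.
\end{rem}

\appendix

\section{Technical Results for the Marginals}\label{app:A}

Both appendices assume (A1-3). We use the following known facts.
\begin{itemize}
\item[(F1)] Convolutions of log-concave functions are log-concave. Reweighting a Gaussian law by a log-concave function does not increase the centred absolute moments, of any order $\ge1$, of a linear functional \cite[Theorem 5.1]{bl}.
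\item[(F2)] Let $\rho$ be a log-concave probability density on $\RR$ with variance $v$, and let $1\le\beta<\infty$. Then $\|\psi-\rho(\psi)\|_{L^\beta(\rho)}\le C_\beta\sqrt v\,\|\psi'\|_{L^\beta(\rho)}$ for bounded $C^1$ functions $\psi$ \cite{bobkov,bh}.
\item[(F3)] For $1<\beta\le2$, $Z\in L^\beta$ and any conditional expectation $\bar Z$ of $Z$, one has $\|Z\|_\beta^2\ge\|\bar Z\|_\beta^2+(\beta-1)\|Z-\bar Z\|_\beta^2$ \cite{rx}.
\item[(F4)] For a standard Brownian motion $W$, one has $\PP(W_i\ge-z,\ i=1,\dots,t)\le C\jb{z_+}t^{-1/2}$ \cite{kozlov}.
\end{itemize}

\begin{prop}\label{prop:shape}
Let $p$ be in a positive or neutral run, and write $u,s,\ell,\kappa$ for $u_p,s_p,\ell_p,\kappa_p$. Then $\rho_p$ and $\rho_pG_p^{-1/4}$ are log-concave, $\eta_p(x^2)\le Cu_{p-1}$, and the following hold.
\begin{itemize}
\item[(P1)] For $0\le x\le R\sqrt\ell$, with constants depending on $R$,
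$$
\rho_p(x)\asymp\frac{\jb x}{\ell}\cdot\frac{\jb x\wedge\sqrt s}{\sqrt{\ell\wedge s}},\qquad h_p(x)\asymp\kappa\,\frac{\jb x\wedge\sqrt s}{\sqrt{\ell\wedge s}}.
$$
\item[(P2)] $\rho_p(x)G_p(x)^{-3/4}$ is at most $C\ell^{-1/2}e^{-cx/\sqrt\ell}$ for $x\ge0$, and at most $C\rho_p(0)e^{-c|x|}$ for $x\le0$.
\item[(P3)] $h_p(x)\le C\kappa(1+|x|/\sqrt\ell)$ for all $x$.
\item[(P4)] $|x(\log(\eta_pb_p))'(x)|\le C(1+x_+^2/\ell+x_-^2)$ for all $x$.
\item[(P5)] Suppose that the run is not the last one, and that $s\to\infty$ and $u/s\to\infty$. Then for each $z>0$, uniformly in $n$ and the data,
$$
\sqrt s\,\rho_p(z\sqrt s)\to\sqrt{2/\pi}\,z^2e^{-z^2/2},\qquad\frac su\,h_p(z\sqrt s)\to\sqrt{2/\pi}\,ze^{-z^2/2}.
$$
\end{itemize}
For a negative run the same statements hold after reflection.
\end{prop}

The proof comes after three lemmas. For integers $t\ge1$, with $z_0=x$ and $z_t=y$, define the symmetric kernel
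$$
k_t(x,y)=\int\prod_{i=1}^t\varphi(z_i-z_{i-1})\prod_{i=1}^{t-1}G^+(z_i)\,dz_1\cdots dz_{t-1}.
$$
We compare it with the kernel of Brownian motion killed at zero,
\begin{equation}\label{eq:k0}
k_t^0(x,y)=\sqrt{\frac2{\pi t}}\,e^{-(x^2+y^2)/2t}\sinh(xy/t),\qquad x,y>0.
\end{equation}

\begin{lem}\label{lem:kernel}
\begin{enumerate}[(i)]
\item $\int k_t(x,y)dy\le C\jb{x_+}t^{-1/2}$ and $k_t(x,y)\le C\jb{x_+}\jb{y_+}t^{-3/2}$.
\item For $K\in\RR$ and $x,y>K$, $k_t(x,y)\ge\theta_Kk_t^0(x-K,y-K)$, where $\theta_K>0$ and $\theta_K\to1$ as $K\to\infty$.
\item For $K>0$, $x,y\ge0$ and $t\ge2$, $k_t(x,y)\le k_t^0(x+K,y+K)+\epsilon_K\jb x\jb yt^{-3/2}$, where $\epsilon_K\to0$ as $K\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Both bounds are trivial for $t\le2$. Let $Z$ have distribution function $G^+$ and be independent of $W$. By (F4),
$$
\int k_t(x,y)dy\le\EE\,G^+\big(x+\min_{1\le i<t}W_i\big)=\PP\big(\min_{1\le i<t}W_i\ge Z-x\big)\le C(\jb{x_+}+\EE Z_-)t^{-1/2}.
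$$
Next write $t=t'+t''+t'''$, with each part at least $t/5$. Drop the potentials in the middle part and at its ends. This gives $k_t(x,y)\le\varphi_{t''}(0)\int k_{t'}(x,z)dz\int k_{t'''}(y,z)dz$, and the second bound follows.

(ii) We have $k_t(x,y)=\varphi_t(y-x)\EE\prod_{i=1}^{t-1}G^+(B_i)$, where $B$ is a Brownian bridge from $x$ to $y$. Restrict to the event that $B>K$ on $[0,t]$, which has probability $k_t^0(x-K,y-K)/\varphi_t(y-x)$. Given this event, $B-K$ is a three-dimensional Bessel bridge, that is, the modulus of a Brownian bridge in $\RR^3$ with a random endpoint. Given the endpoint, the latter bridge at time $i$ is Gaussian with covariance $i(t-i)/t$ times the identity. So $B_i-K$ has conditional density at most $Cz^2(i\wedge(t-i))^{-3/2}$. Jensen's inequality gives the claim with
$$
\theta_K=\exp\Big\{-C\int_0^\infty z^2|\log G^+(z+K)|\,dz\Big\}.
$$
This has the stated properties by (A3).

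(iii) Bridges that stay above $-K$ contribute at most $k_t^0(x+K,y+K)$. Any other bridge reaches $(-\infty,-K]$ during some interval $[i,i+1]$. Let $e_K(z,z')$ be $\varphi(z'-z)$ times the probability that a bridge of unit duration from $z$ to $z'$ does so. By (i), an interval with $1\le i\le t-2$ contributes at most
$$
\frac{C\jb x\jb y}{i^{3/2}(t-1-i)^{3/2}}\iint\jb z\jb{z'}G^+(z)G^+(z')e_K(z,z')\,dz\,dz'.
$$
The double integral is finite for $K=0$, since $e_0(z,z')=\varphi(z+z')$ for $z,z'>0$ and $G^+$ decays exponentially on the left. It therefore decreases to zero as $K\to\infty$. The prefactors sum to at most $C\jb x\jb yt^{-3/2}$. The interval $i=0$ contributes at most $C\jb yt^{-3/2}\EE[\jb{x+W_1};\min_{[0,1]}W\le-K]$, which is also of the required form. The case $i=t-1$ is symmetric.
\end{proof}

Taking $K=-1$ in (ii) and using $\sinh z\ge z$, we record
\begin{equation}\label{eq:klow}
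k_t(x,y)\ge c\jb x\jb yt^{-3/2}e^{-(x^2+y^2)/t},\qquad x,y\ge0.
\end{equation}

Write $\bar w=w/w(0)$. Let $\mathcal W$ be the set of all $\bar w$, where $w$ is obtained from $\mu$ or from the constant $1$ by finitely many maps $w\mapsto M(Gw)$ with $G\in\mathcal G$. As $H$ is symmetric, $\mathcal W$ contains every $\bar\eta_p$ and every $\bar b_p$. The next lemma prevents constants from accumulating from one run to the next.

\begin{lem}\label{lem:universal}
Every $w\in\mathcal W$ is log-concave, with $w(x)\le C\jb x$ and $|(\log w)'(x)|\le C\jb x$. If the last map applied has $G\ne G^+$, then $w(x)\le Ce^{-c|x|}$ for $x\ge0$. If it has $G\ne G^-$, the same holds for $x\le0$.
\end{lem}

\begin{proof}
Log-concavity follows from (F1). If $Y$ has density proportional to $\varphi(y-x)f(y)$, then
$$
(\log Mf)'(x)=\EE Y-x,\qquad(\log Mf)''(x)=\var(Y)-1.
$$
By the first identity, $M\tilde f/Mf$ is non-decreasing whenever $\tilde f/f$ is. Suppose that $w$ is obtained from $w_0\in\{\mu,1\}$ in $t\ge1$ steps. Using $G^+$ at every step instead produces $w^+=\int w_0(z)G^+(z)k_t(z,\cdot)dz$. By (A2) and induction, $w^+/w$ is non-decreasing. Hence $w(x)\le w^+(x)/w^+(0)$ for $x\ge0$.

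Lemma \ref{lem:kernel}(i) and \eqref{eq:klow} give $w^+(x)\le C\jb xt^{-\beta}$ and $w^+(0)\ge ct^{-\beta}$, with $\beta=3/2$ if $w_0=\mu$ and $\beta=1/2$ if $w_0=1$. So $w(x)\le C\jb x$ for $x\ge0$. The case $x\le0$ is symmetric, and $t=0$ is trivial.

By the second identity, $-C\le(\log w)''\le0$. Together with $\log w(\pm1)\le C$, this bounds $|(\log w)'(0)|$, and so $|(\log w)'(x)|\le C\jb x$. In particular $w(x)\ge ce^{-Cx^2}$.

Finally, if $G\ne G^+$ and $\tilde w\in\mathcal W$, then $c1_{[0,1]}(x)\le G\tilde w(x)\le Ce^{-cx}$ on $\RR$. Applying $M$ and normalising gives the bound on $x\ge0$. The other case is symmetric.
\end{proof}

\begin{lem}\label{lem:run}
Let $\nu$ be log-concave with $c_01_{[0,1]}(x)\le\nu(x)\le C_0e^{-c_0|x|}$. For $t\ge1$ let $\nu_t$ be the probability density proportional to $\int\nu(z)k_t(z,\cdot)dz$. Then for $x\ge0$,
\begin{equation}\label{eq:nu}
c\,\frac{\jb x}te^{-x^2/t}\le\nu_t(x)\le C\,\frac{\jb x}te^{-cx/\sqrt t},\qquad\nu_t(-x)\le\frac Cte^{-cx}.
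\end{equation}
Moreover, for fixed $R$,
\begin{equation}\label{eq:llt}
\nu_t(x)=(1+o(1))\,\frac xt\,e^{-x^2/2t}\quad\text{as }x\to\infty\text{ with }x\le R\sqrt t.
\end{equation}
Both statements are uniform in $\nu$, given $c_0$ and $C_0$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:kernel}(i) and \eqref{eq:klow}, the normalising constant is of order $t^{-1/2}$. They also give the lower bound in \eqref{eq:nu}, and $\nu_t(x)\le C\jb{x_+}/t$ on $\RR$. For $t\ge2$ it follows that $\nu_t(x)\le CM(G^+\nu_{t-1})(x)\le Ce^{cx}/t$, which is the left tail bound. For $t=1$ that bound is immediate.

The density $\nu_t$ is log-concave and $\nu_t(\sqrt t)\ge c/\sqrt t$. As it has mass one, there is a constant $R_0>1$ with $\nu_t(R_0\sqrt t)\le\nu_t(\sqrt t)/e$. Log-concavity beyond $R_0\sqrt t$ gives the right tail bound.

For \eqref{eq:llt}, fix $R$ and a small $\epsilon>0$. Choose $K>0$ with $\theta_K\ge1-\epsilon$ and $\epsilon_K\le\epsilon$. By \eqref{eq:nu}, $Z_i:=\nu_i(\jb{z_+}G^+)\asymp\sqrt i$. We may choose $\delta$ small, and then $i$ large, so that two conditions hold: $K+1\le\epsilon\delta\sqrt i$, and the complement of $I=[\delta\sqrt i,\sqrt i/\delta]$ contributes at most $\epsilon Z_i$ to this integral. Now
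$$
\nu_t\propto\int\nu_i(z)G^+(z)k_{t-i}(z,\cdot)\,dz.
$$
If $x\le R\sqrt t$ and $x$ is large, then $t$ is large and $x/t$ is small. So by Lemma \ref{lem:kernel}(ii-iii) and \eqref{eq:k0} there is an $x_1\geq 1$ such that, for $z\in I$ and $x_1\le x\le R\sqrt t$,
$$
k_{t-i}(z,x)=(1+O_R(\epsilon))\sqrt{2/\pi}\,\jb z\,x\,t^{-3/2}e^{-x^2/2t}.
$$
For $z\notin I$ use Lemma \ref{lem:kernel}(i). We obtain $\nu_t(x)=B_t(1+O_R(\epsilon))(x/t)e^{-x^2/2t}$ on $[x_1,R\sqrt t]$, with $B_t$ free of $x$.

Both $\nu_t$ and the Rayleigh density $(x_+/t)e^{-x^2/2t}$ give mass at most $C(x_1^2/t+e^{-cR})$ to the complement of this interval. Integration therefore gives $B_t=1+O_R(\epsilon)+O(e^{-cR})+o(1)$ as $t\to\infty$. Enlarging $R$ only strengthens \eqref{eq:llt}, so we may take $R$ large and then $\epsilon$ small.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:shape}]
Log-concavity is clear from $\rho_p\propto\eta_pG_pb_p$.

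Consider a positive run $\{t_0,\dots,t_1\}$. Either $t_0=0$ or $G_{t_0-1}\ne G^+$. So by Lemma \ref{lem:universal}, $\nu=G^+\bar\eta_{t_0}$ satisfies the hypothesis of Lemma \ref{lem:run}, with constants free of the data. Moreover $\eta_q=\nu_{q-t_0}$ for $t_0<q\le(t_1+1)\wedge n$. Negative runs are symmetric. If $q=0$ or $q-1$ is neutral, then $c1_{[0,1]}(x)\le\bar\eta_q(x)\le Ce^{-c|x|}$ by Lemma \ref{lem:universal}. In all cases,
\begin{equation}\label{eq:eta0}
\eta_q(0)\asymp1/u_{q-1},\qquad\eta_q(x^2)\le Cu_{q-1}.
\end{equation}

Let $p$ be in the positive run and $x\ge0$. Lemma \ref{lem:run} if $u\ge2$, or Lemma \ref{lem:universal} if $u=1$, gives
\begin{equation}\label{eq:etabar}
c\jb xe^{-Cx^2/u}\le\bar\eta_p(x)\le C\jb xe^{-cx/\sqrt u}.
\end{equation}
If the run is not the last one, then $t_1\le n-2$ and $G_{t_1+1}\ne G^+$. The same argument, run backwards from $\tilde\nu=G^+\bar b_{t_1}$, gives $b_p\propto\tilde\nu_{s-1}$ for $s\ge2$. It also gives \eqref{eq:etabar} for $\bar b_p$, with $s$ in place of $u$. In the last run, $b_n=1$ and $b_p=\int k_{n-p}(\cdot,y)dy\le1$ for $p<n$. Lemma \ref{lem:kernel}(i), and (ii) with $K=-1$, then give $\bar b_p(x)\asymp\jb x\wedge\sqrt s$.

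For $x\le0$, and for neutral times (where $u=s=\ell=1$), we use Lemma \ref{lem:universal} and the decay of $G_p$. At $p=n$ the decay comes from the last part of that lemma. Altogether, for every $p$ in the statement,
$$
\bar\eta_p\bar b_pG_p^{1/4}(x)\le\begin{cases}C\jb x(\jb x\wedge\sqrt s)e^{-cx/\sqrt\ell},&x\ge0,\\ Ce^{-c|x|},&x\le0,\end{cases}
\qquad G_p\bar b_p(x)\le C(\jb x\wedge\sqrt s).
$$
On $[0,R\sqrt\ell]$ we also have $\bar\eta_p\asymp\jb x$, $\bar b_p\asymp\jb x\wedge\sqrt s$ and $G_p\asymp1$. Integration gives $\rho_p(0)\asymp1/(\ell\sqrt{\ell\wedge s})$. By \eqref{eq:eta0}, $h_p(0)\asymp\kappa/\sqrt{\ell\wedge s}$. As $h_p\propto G_pb_p$, (P1-3) follow.

For $x\le0$ or a neutral time, (P4) is contained in Lemma \ref{lem:universal}. Otherwise, for $w\in\{\bar\eta_p,\bar b_p\}$, insert the two-sided bounds above into the concavity inequalities
$$
\log\frac{w(2x)}{w(x)}\le x(\log w)'(x)\le2\log\frac{w(x)}{w(x/2)}.
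$$

For (P5), \eqref{eq:llt} gives $\eta_p(z\sqrt s)\sim z\sqrt s/u$ and $\sqrt s\,\tilde\nu_{s-1}(z\sqrt s)\to ze^{-z^2/2}$, while $G^+(z\sqrt s)\to1$. So $\sqrt s\rho_p(z\sqrt s)\sim Bz^2e^{-z^2/2}$, where $B$ does not depend on $z$ and is bounded by (P1). By (P2) and dominated convergence, $B\to\sqrt{2/\pi}$. Dividing by $\eta_p$ gives the limit of $h_p$.
\end{proof}

\section{Proofs for the Asymptotic Variance}\label{app:B}

Let $r=9/4$ and $r'=9/5$, which are conjugate exponents. Write $\|\cdot\|_{q,\beta}$ for the norm of $L^\beta(\rho_q)$.

\subsection{Forward and Backward Forgetting}

One argument covers both directions of time.

\begin{prop}\label{prop:forget}
There is a $c_1>0$ with the following property. If $\psi$ is bounded, $\rho_p(\psi)=0$ and $\psi_q(x):=\QQ_n(\psi(X_p)\,|\,X_q=x)$, then
$$
\sum_{q\ne p}e^{2c_1\tau(p,q)}\|\psi_q'\|_{q,r'}^2\le C\|\psi\|_{p,r'}^2.
$$
\end{prop}

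\begin{proof}
For $q\ne p$ let $q^*$ be the neighbour of $q$ on the side of $p$. By the Markov property, $\psi_q(X_q)=\EE[\psi_{q^*}(X_{q^*})\,|\,X_q]$. Given $X_q=x$, the density of $X_{q^*}$ is proportional to $\varphi(y-x)$ times a log-concave function of $y$, namely $G_{q^*}b_{q^*}$ or $G_{q^*}\eta_{q^*}$. Differentiating in $x$,
\begin{equation}\label{eq:grad}
\psi_q'(x)=\cov\big(\psi_{q^*}(X_{q^*}),X_{q^*}\,\big|\,X_q=x\big).
\end{equation}
By (F1), the centred conditional $r$-th moment of $X_{q^*}$ is bounded by an absolute constant. Put $A_q=\|\psi_q\|_{q,r'}^2$. H\"older's inequality and (F3) give
\begin{equation}\label{eq:diss}
\|\psi_q'\|_{q,r'}^2\le C\|\psi_{q^*}(X_{q^*})-\psi_q(X_q)\|_{r'}^2\le C(A_{q^*}-A_q).
\end{equation}
By (P2), $\var(X_q)\le C\ell_q$, so (F2) gives $A_q\le C\ell_q\|\psi_q'\|_{q,r'}^2$. Hence $A_q\le e^{-c/\ell_q}A_{q^*}$. Iterating, $A_{q^*}\le Ce^{-4c_1\tau(p,q)}A_p$ for some $c_1>0$.

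By \eqref{eq:diss}, the $q$-th summand vanishes if $A_{q^*}=0$. Otherwise it is at most
$$
C\sqrt{A_p/A_{q^*}}\,(A_{q^*}-A_q)\le2C\sqrt{A_p}\,\big(\sqrt{A_{q^*}}-\sqrt{A_q}\big).
$$
These bounds telescope on each side of $p$.
\end{proof}

\subsection{Controlling the Summands}

Put $\omega_q=1\vee(\ell_q/s_q)$, which exceeds one only in the second half of the last run. Define
$$
T_qf(x)=\frac1{\rho_q(x)}\int_{-\infty}^x\{f-\rho_q(f)\}\rho_q\,dy=-\frac1{\rho_q(x)}\int_x^\infty\{f-\rho_q(f)\}\rho_q\,dy.
$$

\begin{lem}\label{lem:stein}
If $a\ge-21/10$ and $|f|\le\jb x^aG_q^{-1/4}$, then $\|f\|_{q,r}^2\le C\ell_q^{2+a}$ and $\|T_qf\|_{q,r}^2\le C\omega_q^{3/4}\ell_q^{1+a}$.
\end{lem}

\begin{proof}
Drop the index $q$, and suppose by symmetry that the run is not negative. Since $r/4<3/4$, (P2) gives
$$
\rho(|f|^r)\le C\ell^{-1/2}\int\jb x^{ra}e^{-c|x|/\sqrt\ell}dx.
$$
So $\|f\|_r^2\le C\ell^{a_+}$ in all cases, and $\|f\|_r^2\le C\ell^{-4/9}$ if $a<-2$. This proves the first claim.

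Let $0\le y\le x\le\sqrt\ell$. The ratio $(\jb y\wedge\sqrt s)/(\jb x\wedge\sqrt s)$ is at most $1$ and at most $2\sqrt\omega\jb y/\jb x$, hence at most the geometric mean of the two. By (P1),
\begin{equation}\label{eq:ratio}
\frac{\rho(y)}{\rho(x)}\le C\min\Big\{1,\ \omega^{1/4}\frac{\jb y^{3/2}}{\jb x^{3/2}}\Big\},\qquad\rho(y)\le C\omega^{1/4}\ell^{-5/4}\jb y^{3/2}.
\end{equation}
With (P2) and $a>-5/2$, this gives $\rho(|f|)\le C\omega^{1/4}\ell^{a/2}$.

Let $w$ be $\rho$ or $\rho G^{-1/4}$. Log-concavity and (P1-2) give
\begin{align*}
\frac{w(y)}{w(x)}&\le\frac{w(y-x)}{w(0)}\le Ce^{-c(x-y)}&&(y\le x\le0),\\
\frac{w(y)}{w(x)}&\le\frac{w(\sqrt\ell+y-x)}{w(\sqrt\ell)}\le Ce^{-c(y-x)/\sqrt\ell}&&(y\ge x\ge\sqrt\ell).
\end{align*}
Use the first formula for $Tf$ when $x\le\sqrt\ell$ and the second otherwise. These bounds and \eqref{eq:ratio} yield
$$
|Tf(x)|\le C\sqrt\ell\,\rho(|f|)+C\begin{cases}\jb x^aG(x)^{-1/4},&x\le0,\\ \omega^{1/4}\jb x^{1+a},&0<x\le\sqrt\ell,\\ \sqrt\ell\,\jb x^aG(x)^{-1/4},&x>\sqrt\ell.\end{cases}
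$$
The first term is at most $C\omega^{1/4}\ell^{(1+a)/2}$. Note that $r(1+a)>-5/2$. By (P2) and \eqref{eq:ratio}, the $r$-th powers of the three cases have $\rho$-integrals at most
$$
C\omega^{1/4}\ell^{-5/4},\qquad C\omega^{(r+1)/4}\ell^{r(1+a)/2},\qquad C\ell^{r(1+a)/2}.
$$
The second bound dominates the other two, and $(r+1)/(2r)=13/18<3/4$.
\end{proof}

\begin{prop}\label{prop:g}
Let $a\ge-21/10$ and $F_n=\sum_qf_q(x_q)$ with $\|f\|_a\le1$. Then for every $p$,
$$
\|g_p\|_{p,r}^2\le C\max_{0\le q\le n}\big\{e^{-c_1\tau(p,q)}\ell_q^{2+a}\big\}.
$$
The bound persists, with a larger $C$, if a fixed quadratic polynomial is added to $f_0$.
\end{prop}

\begin{proof}
Let $\psi$ be bounded with $\rho_p(\psi)=0$. Each $\psi_q$ is then centred under $\rho_q$, and integration by parts gives
$$
\rho_p(g_p\psi)=\sum_q\rho_q(f_q\psi_q)=\rho_p(f_p\psi)-\sum_{q\ne p}\rho_q(\psi_q'\,T_qf_q).
$$
Apply H\"older's inequality to each term, then Cauchy-Schwarz in $q$, Proposition \ref{prop:forget} and Lemma \ref{lem:stein}. Taking the supremum over $\psi$ with $\|\psi\|_{p,r'}\le2$ gives
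$$
\|g_p\|_{p,r}^2\le C\ell_p^{2+a}+C\sum_qe^{-2c_1\tau(p,q)}\omega_q^{3/4}\ell_q^{1+a}.
$$
Since $\tau(p,p)\le1$, it remains to show that $\sum_qe^{-c_1\tau(p,q)}\omega_q^{3/4}/\ell_q\le C$. On each side of $p$, the terms with $\omega_q=1$ are bounded by a lower Riemann sum for $\int_0^\infty e^{-c_1t}dt$. The other terms have $\ell_q\ge L_m/2$, and sum to at most $CL_m^{-1/4}\sum_{s\le L_m}s^{-3/4}\le C$.

For the last assertion, note that $\ell_0=\omega_0=1$. Lemma \ref{lem:stein} with exponent $2$ therefore gives the same bounds at time $0$.
\end{proof}

\end{document}
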